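\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Cn}{\mathcal{C}n}
\newcommand{\CF}{\mathcal{C}_{\mathcal{F}}}
\newcommand{\Fs}{\mathcal{F}^{*}}
\newcommand{\subf}{\subseteq_{f}}

\title{Extending finitary nonmonotonic inference operations:\\
modularity, Loop and the role of the connectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M.~Freund and D.~Lehmann~\cite{FL} proved that, over a compact logic with
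implication, the canonical extension of a cumulative finitary inference
operation is cumulative. We prove this over every compact logic whose lattice
of theories is modular. This covers the admissible logics, a case they left
open. No set of lattice identities suffices unless it implies modularity.
We then show that the canonical extension does not preserve strong
cumulativity, even in classical propositional calculus. We define another
extension that preserves cumulativity and strong cumulativity over every
compact logic, distributivity when there is a disjunction, and deductivity and
rationality when there is an implication. Finally, for compact logics with
conjunction, we determine which sets of the connectives of~\cite{FL} guarantee
that deductive, or rational, finitary operations have extensions of the same
kind.
\end{abstract}

\section{Introduction}

A nonmonotonic logic may be specified on finite sets of assumptions, as
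in~\cite{KLM}, or on arbitrary sets. To carry results from the second framework
to the first, one must be able to extend a finitary operation $\cF$ without
losing its properties. M.~Freund and D.~Lehmann~\cite{FL} studied this problem
for five families: the cumulative, strongly cumulative, distributive, deductive
and rational operations. Like them, we work over a {\em language}, that is, a
set of formulas with a compact consequence operation.

Two constructions are described in~\cite{FL}. D.~Makinson's smallest extension
preserves cumulativity and strong cumulativity in any language, but may destroy
monotonicity and distributivity. The {\em canonical} extension starts from an
operation $\CF$ that goes back to~\cite{FLM}. K.~Schlechta~\cite{Sch} showed
that $\CF$ need not be cumulative, so it is corrected by an infinite iteration.
Theorem~4.3 of~\cite{FL} says that the outcome is cumulative if the language
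has implication. The same paper shows that the canonical extension preserves
distributivity given disjunction, deductivity given disjunction and
implication, and rationality given these two and intuitionistic negation.

Y.~Kaluzhny and D.~Lehmann~\cite{KL} later showed that implication alone is
enough in the deductive case, and characterized the extension there by
compactness and co-compactness. M.~Freund~\cite{Fr} studied the iteration in
its own right, and used it to shrink a cumulative operation to a supracompact
one with the same values on finite sets. Other forms of compactness are studied
in~\cite{He}, and the parallel problem for belief revision in~\cite{ZF}.

Three questions about extensions were raised in~\cite{FL} and, to our
knowledge, have remained open. We shall answer all three.

The first is whether admissibility, i.e., distributivity of the lattice of
theories, may replace implication in Theorem~4.3. Freund and Lehmann thought
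this unlikely. We shall show that it may, and that even modularity is enough.
Among hypotheses expressed by lattice identities, modularity is the weakest
possible.

The second is whether the canonical extension preserves strong cumulativity,
the Loop rule of~\cite{KLM}. It does not, even in classical propositional
calculus. We therefore introduce the {\em hereditary} extension, which
preserves all five families. It needs no connective for the first two,
disjunction for the third, and only implication for the last two. In the
rational case, two of the three connectives assumed in~\cite{FL} are thus
dispensed with.

The third is whether disjunction alone guarantees that a deductive finitary
operation has some deductive extension. It does not, even if the operation is
rational. We shall determine exactly which sets of connectives containing
conjunction guarantee deductive extensions, and which guarantee rational ones.

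\section{Plan of this paper}

Section~\ref{sec:back} fixes notation and recalls the canonical extension.
Connectives are treated in Appendix~\ref{app}. In Section~\ref{sec:cum} we
prove the theorem on modular languages (Theorem~\ref{the:modular}) and show
that it is sharp (Corollary~\ref{co:variety}). Section~\ref{sec:loop} contains
the counterexample on strong cumulativity and the construction of the
hereditary extension. For strongly cumulative operations, we also characterize
this extension by a form of compactness.

Sections~\ref{sec:dist}, \ref{sec:ded} and~\ref{sec:rat} follow the hereditary
extension through the three remaining families. The operations that have no
deductive extension appear in Section~\ref{sec:ded}, and the classification of
sets of connectives is Theorem~\ref{the:class}. Results of~\cite{FL}
and~\cite{KL} are quoted with the numbers they bear in the arXiv versions.

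\section{Background}
\label{sec:back}

A language is a non-empty set $\cL$ with an operation $\Cn$ on its subsets that
satisfies Inclusion, Monotonicity, Idempotence and Compactness. The theories,
i.e., the sets closed under $\Cn$, form a lattice, with meet $X\cap Y$ and join
\[ X+Y=\Cn(X\cup Y). \]
The language is {\em admissible} iff this lattice is distributive. We call it
{\em modular} iff the lattice is modular, i.e., $Y\subseteq Z$ implies
$Z\cap(X+Y)=(Z\cap X)+Y$. Admissible languages are modular. An
infinite-dimensional vector space, with linear span for $\Cn$, is modular and
not admissible.

Throughout, $X,Y,Z$ denote theories and $A,B,D,E$ denote {\em finitely
generated} theories. We write $A\subf X$ when $A$ is a finitely generated
theory included in $X$. We say that $X$ is consistent with $Y$ iff
$X+Y\neq\cL$.

An {\em inference operation} is a map $\cC$ from theories to theories with
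$X\subseteq\cC(X)$. It is applied to an arbitrary set of formulas by first
closing the set under $\Cn$. A {\em finitary} inference operation $\cF$ is
defined on finitely generated theories only, but its values are arbitrary
theories. An {\em extension} of $\cF$ is an inference operation that agrees
with $\cF$ on finitely generated theories. Operations are compared by pointwise
inclusion.

\begin{definition}
An inference operation $\cC$ is
\begin{enumerate}
\item {\em cumulative} iff $X\subseteq Y\subseteq\cC(X)$ implies
$\cC(Y)\subseteq\cC(X)$ (Cut) and $\cC(X)\subseteq\cC(Y)$ (Cautious
Monotonicity);
\item {\em strongly cumulative} iff it is constant on every {\em cycle}, i.e.,
every sequence $X_0,\ldots,X_{r-1}$ with $X_{j+1}\subseteq\cC(X_j)$ for all $j$
modulo $r$;
\item {\em distributive} iff it is cumulative and
$\cC(Z+X)\cap\cC(Z+Y)\subseteq\cC(Z+(X\cap Y))$ for all $X,Y,Z$;
\item {\em deductive} iff it is cumulative and $X\subseteq Y$ implies
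$\cC(Y)\subseteq Y+\cC(X)$ (Deductivity);
\item {\em rational} iff it is deductive and $\cC(X)\subseteq\cC(Y)$ whenever
$X\subseteq Y$ and $Y$ is consistent with $\cC(X)$ (Rational Monotonicity).
\end{enumerate}
For finitary operations, the variables range over finitely generated theories.
Finitary distributivity is considered only when $\cL$ has disjunction.
\end{definition}

These are the definitions of~\cite{FL}, written for theories. Strong
cumulativity implies cumulativity. A cumulative operation satisfies
{\em Reciprocity}: if $X\subseteq\cC(Y)$ and $Y\subseteq\cC(X)$, then
$\cC(X)=\cC(X+Y)=\cC(Y)$. The next lemma is a variant of
\cite[Theorem~8.1]{FL}.

\begin{lemma}
\label{le:rat}
An inference operation $\cC$, finitary or not, is rational iff, for all
$X\subseteq Y$ in its domain,
\begin{itemize}
\item[\rm(R1)] if $Y$ is consistent with $\cC(X)$, then $\cC(Y)=Y+\cC(X)$;
\item[\rm(R2)] if $\cC(X)=\cL$, then $\cC(Y)=\cL$.
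\end{itemize}
\end{lemma}
\begin{proof}
Deductivity is trivial when $Y+\cC(X)=\cL$, so (R1) is equivalent to
Deductivity together with Rational Monotonicity. Cumulativity implies (R2).
Conversely, if $X\subseteq Y\subseteq\cC(X)$, then $\cC(Y)=\cC(X)$ follows from
(R1) when $\cC(X)\neq\cL$, and from (R2) otherwise.
\end{proof}

Three of our constructions have a common form. Let $\cG$ be an inference
operation, finitary or not, and $\cR$ a family of theories in its domain. Put
\[
\Phi(\cG,\cR,X)=\{a\mid \exists A\subf X\ \ \forall Z\in\cR\ \
(A\subseteq Z\Rightarrow a\in\cG(Z))\}.
\]
Such an $A$ is called a {\em witness} for $a$. Any larger $A'\subf X$ is a
witness too. The set $\Phi(\cG,\cR,X)$ increases with $X$ and decreases when
$\cR$ increases.

\begin{lemma}
$\Phi(\cG,\cR,X)$ is a theory that includes $X$. If
$B\subf\Phi(\cG,\cR,X)$, the elements of $B$ have a common witness.
\end{lemma}
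\begin{proof}
An element $a$ of $X$ has the witness $\Cn(a)$. The join of witnesses for
$a_1,\ldots,a_n$ is a witness for every element of $\Cn(a_1,\ldots,a_n)$,
because the values of $\cG$ are theories. Compactness gives the rest.
\end{proof}

We shall use this lemma without mention, and speak of a witness for $B$.

\begin{definition}[\cite{FL}]
Let $\cF$ be a cumulative finitary operation. The operation $\CF$, and the
{\em transform} $\cC'$ of an inference operation $\cC$, are given by
\[
\CF(X)=\Phi(\cF,\{B\mid B\subf X\},X),\qquad
\cC'(X)=\Phi(\cC,\{Z\mid Z\subseteq\cC(X)\},X).
\]
Put $\cC_0=\CF$ and $\cC_{i+1}=\cC_i'$. The {\em canonical extension} of $\cF$
is $\cC_\omega(X)=\bigcap_{i<\omega}\cC_i(X)$.
\end{definition}

Taking $Z=X$ shows that $\cC'\subseteq\cC$, so the $\cC_i$ decrease. Following
Makinson's construction \cite[Section~4.2]{FL}, we say that $X$ is of the
{\em first type}, by way of $A$, iff $A\subf X\subseteq\cF(A)$. Every finitely
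generated theory is of the first type by way of itself.

\begin{lemma}
\label{le:first}
Let $\cF$ be cumulative. If $X$ is of the first type by way of $A$, then
$\cC_i(X)=\cF(A)$ for all $i\leq\omega$. In particular, every $\cC_i$ extends
$\cF$.
\end{lemma}
\begin{proof}
If $A\subseteq B\subf X$, then $\cF(B)=\cF(A)$. Since any witness may be
enlarged to include $A$, we get $\cC_0(X)=\cF(A)$. Assume the claim for $i$.
Every $Z$ with $A\subseteq Z\subseteq\cC_i(X)=\cF(A)$ is of the first type by
way of $A$, so $\cC_i(Z)=\cF(A)$. Hence
$\cF(A)\subseteq\cC_{i+1}(X)\subseteq\cC_i(X)=\cF(A)$.
\end{proof}

\section{Cumulative operations}
\label{sec:cum}

\subsection{The canonical extension in a modular language}

Let $\cF$ be a cumulative finitary operation. Call an inference operation $\cC$
{\em stable} iff $\cC(X+B)=\cC(X)$ whenever $B\subf\cC(X)$. This combines the
2-special Cut and the 2-special Cautious Monotonicity of~\cite{FL}. The new
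step is Lemma~\ref{le:stable}. The rest of this subsection is the argument
of~\cite[Section~4.3]{FL}, which we include in a condensed form.

\begin{lemma}
\label{le:cut}
In any language, $\CF$ satisfies Cut.
\end{lemma}
\begin{proof}
Let $X\subseteq Y\subseteq\CF(X)$. Let $B$ witness $a\in\CF(Y)$, and let $A$
witness $B\subf\CF(X)$. If $A\subseteq D\subf X$, then $B\subseteq\cF(D)$ and
$B\subseteq D+B\subf Y$. So $a\in\cF(D+B)=\cF(D)$, and $A$ witnesses
$a\in\CF(X)$.
\end{proof}

In~\cite{FL}, implication serves to pull a finitely generated subtheory of
$X+B$ back into $X$. If $B$ is made part of the witness, only subtheories that
include $B$ have to be pulled back, and the modular law does this.

\begin{lemma}
\label{le:stable}
If $\cL$ is modular, $\CF$ is stable.
\end{lemma}
\begin{proof}
Let $B\subf\CF(X)$. By Lemma~\ref{le:cut}, it is enough to show that any
$a\in\CF(X)$ is in $\CF(X+B)$. Let $A\subf X$ be a witness for both $a$ and
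$B$. We claim that $A+B$ witnesses $a\in\CF(X+B)$.

Suppose $A+B\subseteq E\subf X+B$. Since $B\subseteq E$, modularity gives
\[ E=E\cap(X+B)=(E\cap X)+B. \]
As $E$ is finitely generated, compactness provides $D\subf E\cap X$ with
$E=D+B$. Since $A\subseteq E\cap X$, we may enlarge $D$ so that $A\subseteq D$.
Then $a\in\cF(D)$ and $B\subseteq\cF(D)$, by the choice of $A$. Thus
$D\subseteq E\subseteq\cF(D)$, and $a\in\cF(D)=\cF(E)$.
\end{proof}

\begin{lemma}
\label{le:transform}
Let $\cC$ be stable and $X\subseteq Y\subseteq\cC'(X)$.
\begin{enumerate}
\item If $\cC(Y)\subseteq\cC(X)$, then $\cC'(X)\subseteq\cC'(Y)$.
\item If $\cC(X)\subseteq\cC(Y)$, then $\cC'(Y)\subseteq\cC'(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In item~1, a witness for $a\in\cC'(X)$ is a witness for $a\in\cC'(Y)$. For
item~2, let $B$ witness $a\in\cC'(Y)$ and let $A$ witness $B\subf\cC'(X)$.
Suppose $A\subseteq Z\subseteq\cC(X)$. Then $B\subseteq\cC(Z)$, so
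$\cC(Z)=\cC(Z+B)$. Since $B\subseteq Z+B\subseteq\cC(Y)$, this set contains
$a$.
\end{proof}

\begin{theorem}
\label{the:modular}
If $\cL$ is modular, in particular if it is admissible, the canonical extension
of every cumulative finitary operation is a cumulative extension of it.
\end{theorem}
\begin{proof}
It is an extension by Lemma~\ref{le:first}. The operation $\cC_0$ is stable and
satisfies Cut. Recall that $\cC_{i+1}\subseteq\cC_i$. If $\cC_i$ is stable,
both items of Lemma~\ref{le:transform} apply to $Y=X+B$ with
$B\subf\cC_{i+1}(X)$, so $\cC_{i+1}$ is stable. By the same lemma, Cut for
$\cC_i$ gives Cautious Monotonicity for $\cC_{i+1}$, and Cautious Monotonicity
for $\cC_i$ gives Cut for $\cC_{i+1}$.

Now let $X\subseteq Y\subseteq\cC_\omega(X)$. Then $\cC_i(Y)\subseteq\cC_i(X)$
for even $i$, and $\cC_i(X)\subseteq\cC_i(Y)$ for odd $i$. Both sequences
decrease, so their intersections are equal.
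\end{proof}

\subsection{Modularity is the weakest sufficient identity}

Let $N_5$ be the five-element non-modular lattice. A {\em variety} is the class
of all lattices that satisfy a given set of identities.

\begin{theorem}
\label{the:pentagon}
There is a countable language whose lattice of theories satisfies every
identity true in $N_5$, and a cumulative finitary operation on it whose
canonical extension does not satisfy Cut.
\end{theorem}
\begin{proof}
{\em The language.} The formulas are $x_n$ and $d_n$ for $n\geq1$, $y_k$ for
$k\geq0$, and $c$. Let $\Cn$ be closure under the rules
\[
x_{n+1}\vdash x_n,\quad y_{k+1}\vdash y_k,\quad d_{n+1}\vdash d_n,\quad
y_{2n}\vdash x_n,\quad x_n,y_0\vdash y_{2n}.
\]
The theories made of $x$'s and $y$'s are
\[
U_n=\{x_j\mid j\leq n\},\qquad
W_k=\{y_j\mid j\leq k\}\cup U_{\lfloor k/2\rfloor}
\qquad(0\leq n,k\leq\omega),
\]
where doubling and halving leave $\omega$ fixed. They form a lattice $P$ made
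of two chains, with
\[
U_n+W_k=W_{\max(2n,k)},\qquad U_n\cap W_k=U_{\min(n,\lfloor k/2\rfloor)}.
\]
An arbitrary theory is a triple $(T,m,\gamma)$, where $T\in P$, the number
$m\leq\omega$ counts the $d$'s, and $\gamma\in\{0,1\}$ records the presence of
$c$. It is finitely generated iff $m$ and the index of $T$ are finite.

For $j<\omega$, the theories $U_j,U_{j+1},W_{2j},W_{2j+1},W_{2j+2}$ form a copy
of $N_5$. Map $P$ onto it by moving the index of $U_n$ to the nearest point of
$[j,j+1]$, and that of $W_k$ to the nearest point of $[2j,2j+2]$. By the
displayed formulas these maps are lattice homomorphisms, and together they
separate the points of $P$. So $P$ embeds in a power of $N_5$. Every chain
embeds in a power of the two-element lattice. Hence the lattice of theories,
$P\times(\omega+1)\times\{0,1\}$, satisfies all identities of $N_5$.

{\em The operation.} For finite $n$ and $m$, put
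\[
\cF(T,m,\gamma)=
\begin{cases}
(W_{2n},n,1)&\text{if }T\in\{U_n,W_{2n}\}\text{ and }m\leq n,\\
(W_{2n},m,\gamma)&\text{if }T\in\{U_n,W_{2n}\}\text{ and }m>n,\\
(W_{2n+1},m,1)&\text{if }T=W_{2n+1}.
\end{cases}
\]
No element of $P$ lies strictly between $U_n$ and $W_{2n}$. So, if
$A\subseteq B\subseteq\cF(A)$, the same clause applies to $A$ and $B$ and gives
the same value. Thus $\cF$ is cumulative.

{\em The failure of Cut.} Let $X=(U_\omega,0,0)$ and
$Y=(W_\omega,0,0)=X+\Cn(y_0)$. The theories $\cF(U_n,0,0)=(W_{2n},n,1)$
increase with $n$ and cover $\cL$, so $\cC_0(X)=\cL$. Any $A\subf X$ is some
$(U_n,0,0)$. It is included in $(U_n,n+1,0)$, whose image under $\cF$ omits
$c$, and in $(W_{2n+1},0,0)$, whose image omits $d_1$. As $\cC_0$ extends
$\cF$, neither $c$ nor $d_1$ is in $\cC_1(X)$. So $\cC_1(X)\subseteq Y$. On the
other hand, $y_0$ is in every value of $\cF$, hence by induction in every value
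of every $\cC_i$. Therefore $\cC_\omega(X)=Y$.

Every $\cF(T,0,\gamma)$ contains $c$. Every $A\subf Y$ is included in some
$(W_{2n+1},0,0)\subf Y$, whose image omits $d_1$. Hence
$\cC_0(Y)=(W_\omega,0,1)$. Assume $c\in\cC_i(Y)$, and let
$y_0\in Z\subseteq\cC_i(Y)$. Then $Z=(W_k,0,\gamma)$ for some $k$ and $\gamma$.
If $k$ is finite, $c\in\cF(Z)=\cC_i(Z)$. If $k=\omega$, either $Z=Y$ or
$c\in Z$, and again $c\in\cC_i(Z)$. So $\Cn(y_0)$ witnesses
$c\in\cC_{i+1}(Y)$.

We have shown that $X\subseteq Y=\cC_\omega(X)$ and
$c\in\cC_\omega(Y)\setminus\cC_\omega(X)$.
\end{proof}

\begin{corollary}
\label{co:variety}
For a variety $\cV$ of lattices, the following are equivalent.
\begin{enumerate}
\item In every language whose lattice of theories is in $\cV$, the canonical
extension of every cumulative finitary operation is cumulative.
\item All members of $\cV$ are modular.
\end{enumerate}
\end{corollary}
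\begin{proof}
By Dedekind's theorem (see~\cite{Gr}), a non-modular lattice has a sublattice
isomorphic to $N_5$. So, if item~2 fails, $\cV$ contains $N_5$ and hence the
lattice of Theorem~\ref{the:pentagon}. The other direction is
Theorem~\ref{the:modular}.
\end{proof}

\section{Strong cumulativity}
\label{sec:loop}

\subsection{The canonical extension does not preserve Loop}

In the next example, finitary inference can travel around three families of
variables, but each move from one family to the next lowers a natural number.
For infinite theories this obstacle disappears and a cycle is formed.

\begin{theorem}
\label{the:noloop}
In classical propositional calculus on countably many variables, there is a
strongly cumulative finitary operation whose canonical extension is not
strongly cumulative.
\end{theorem}
\begin{proof}
Take variables $p_{i,k}$, with $i$ an integer modulo $3$ and $k\geq0$. Put
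\[
P_i^n=\Cn(\{p_{i,k}\mid k<n\}),\qquad X_i=\Cn(\{p_{i,k}\mid k\geq0\}),\qquad
T_i=X_i+X_{i+1}.
\]
Say that $A$ has {\em colour} $i$ iff $p_{i,0}\in A\subseteq T_i$. Since
$p_{i,0}\notin T_{i+1}$, no $A$ has two colours. If $A$ has colour $i$, let
$g(A)$ be the largest $n$ with $P_i^{n+1}\subseteq A+X_{i+1}$. It exists
because $A+X_{i+1}$ contains $p_{i,0}$, is consistent, and is generated by
formulas in which only finitely many of the $p_{i,k}$ occur. Define
\[
\cF(A)=\begin{cases}
A+P_{i+1}^{g(A)}&\text{if $A$ has colour $i$},\\
A&\text{if $A$ has no colour}.
\end{cases}
\]
If $A$ has colour $i$, then $\cF(A)\subseteq A+X_{i+1}\subseteq T_i$. Any $B$
between $A$ and $\cF(A)$ then has colour $i$ and satisfies
$B+X_{i+1}=A+X_{i+1}$. So $g(B)=g(A)$ and $\cF(B)=\cF(A)$. Hence $\cF$ is
cumulative.

We show, by induction on $r$, that $\cF$ is constant on any cycle
$A_0,\ldots,A_{r-1}$. Let $r\geq2$. Suppose first that
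$\cF(A_{j+1})\subseteq\cF(A_j)$ for some $j$. Deleting $A_{j+1}$ leaves a
cycle, on which $\cF$ is constant. Then
$A_{j+1}\subseteq\cF(A_j)=\cF(A_{j+2})$ and $A_{j+2}\subseteq\cF(A_{j+1})$, so
Reciprocity gives $\cF(A_{j+1})=\cF(A_{j+2})$, as required.

Suppose there is no such $j$. Then every $A_j$ has a colour, since otherwise
$\cF(A_j)=A_j\subseteq\cF(A_{j-1})$. Let $A_j$ have colour $i$. The colour of
$A_{j+1}$ is not $i+2$, since $A_{j+1}\subseteq T_i$. It is not $i$ either: in
that case $A_{j+1}+X_{i+1}\subseteq A_j+X_{i+1}$ would give
$g(A_{j+1})\leq g(A_j)$, and so $\cF(A_{j+1})\subseteq\cF(A_j)$. Thus the
colour goes up by one at every step. In particular
$A_j\subseteq\cF(A_{j-1})\subseteq T_{i-1}=X_{i+2}+X_i$, and therefore
\[
A_{j+1}+X_{i+2}\subseteq X_i+X_{i+2}+P_{i+1}^{g(A_j)}.
\]
The right-hand side omits $p_{i+1,g(A_j)}$, so $g(A_{j+1})<g(A_j)$. This cannot
hold all around a cycle. Hence $\cF$ is strongly cumulative.

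Finally, we claim that, for all $l,n<\omega$,
\[
P_i^{n+1}\subseteq Z\subseteq T_i\quad\text{implies}\quad
P_{i+1}^n\subseteq\cC_l(Z)\subseteq T_i.
\]
Any $B$ with $P_i^{n+1}\subseteq B\subf T_i$ has colour $i$ and $g(B)\geq n$,
so $P_{i+1}^n\subseteq\cF(B)\subseteq T_i$. This gives the claim for $l=0$. If
it holds for $l$, then $P_i^{n+1}$ witnesses $P_{i+1}^n\subseteq\cC_{l+1}(Z)$,
and $\cC_{l+1}(Z)\subseteq\cC_l(Z)\subseteq T_i$. Taking $Z=X_i$ and all $n$,
we get $\cC_\omega(X_i)=T_i\supseteq X_{i+1}$. So $X_0,X_1,X_2$ is a cycle on
which $\cC_\omega$ takes three different values.
\end{proof}

\subsection{The hereditary extension}

Let $\cL$ be any language and $\cF$ a cumulative finitary operation. The
transform tests a conclusion on the theories that are one inference away from
$X$. We shall test it on all finitely generated theories that can be reached
from $X$ by any number of finitary inferences. The same transitive closure is
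used in~\cite{KLM} and~\cite[Section~5]{FL} for a different purpose, to build
ordered models.

\begin{definition}
Let $\cR(X)$ be the set of all $B$ for which there is a sequence
$B_0,\ldots,B_n=B$, $n\geq0$, with $B_0\subf X$ and $B_{j+1}\subf\cF(B_j)$. Put
$\cH(X)=\Phi(\cF,\cR(X),X)$. The {\em hereditary extension} of $\cF$ is
\[
\Fs(X)=\begin{cases}
\cF(A)&\text{if $X$ is of the first type by way of $A$},\\
\cH(X)&\text{if $X$ is not of the first type}.
\end{cases}
\]
\end{definition}

The first clause is Makinson's, and is forced by cumulativity. By
Lemma~\ref{le:first}, the value it gives is $\CF(X)$, whichever $A$ is chosen.
Since $\cR(X)$ contains every $B\subf X$, we have $\cH\subseteq\CF$, and so
\begin{equation}
\label{eq:between}
\cH\subseteq\Fs\subseteq\CF.
\end{equation}

\begin{lemma}
\label{le:reach}
Suppose $Y\subseteq\cH(X)$. Then $\cR(Y)\subseteq\cR(X)$. If moreover
$\cR(Y)=\cR(X)$, then $\cH(Y)\subseteq\cH(X)$.
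\end{lemma}
\begin{proof}
Any $B\subf Y$ has a witness $A\subf X$. Since $A\in\cR(X)$, we have
$B\subseteq\cF(A)$, so $B\in\cR(X)$. The first claim follows.

For the second, let $B$ witness $a\in\cH(Y)$ and let $A$ witness
$B\subf\cH(X)$. Suppose $A\subseteq D\in\cR(X)$. Then $D+B\subf\cF(D)$, so
$D+B\in\cR(X)=\cR(Y)$. Hence $a\in\cF(D+B)=\cF(D)$, and $A$ witnesses
$a\in\cH(X)$.
\end{proof}

\begin{lemma}
\label{le:H}
The operation $\cH$ is strongly cumulative. If $\cF$ is strongly cumulative,
then $\Fs=\cH$.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:reach}, the sets $\cR(X_j)$ decrease along a cycle of $\cH$,
so they are all equal. By the same lemma the sets $\cH(X_j)$ then decrease
along the cycle, so they too are equal.

Let $\cF$ be strongly cumulative and $X$ of the first type by way of $A$.
Suppose $A\subseteq B\in\cR(X)$, and let $B_0,\ldots,B_n=B$ be as in the
definition of $\cR(X)$. Since $B_0\subseteq X\subseteq\cF(A)$ and
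$A\subseteq\cF(B)$, the sequence $A,B_0,\ldots,B_n$ is a cycle of $\cF$. So
$\cF(B)=\cF(A)$. Thus $\Fs(X)=\cF(A)\subseteq\cH(X)$, and~(\ref{eq:between})
gives equality.
\end{proof}

\begin{theorem}
\label{the:hered}
In any language, if $\cF$ is a cumulative finitary operation, then $\Fs$ is a
cumulative extension of $\cF$ that is equal to its own transform. If $\cF$ is
strongly cumulative, so is $\Fs$. If $\cF$ is monotonic, then
$\Fs(X)=\bigcup_{A\subf X}\cF(A)$, so $\Fs$ is monotonic.
\end{theorem}
\begin{proof}
The first clause of the definition makes $\Fs$ an extension. Let
$X\subseteq Y\subseteq\Fs(X)$. If $X$ is of the first type by way of $A$, so is
$Y$, and $\Fs(Y)=\Fs(X)$. Assume $X$ is not of the first type, so that
$Y\subseteq\cH(X)$. Suppose $Y$ were of the first type by way of $B$, and let
$A$ witness $B\subf\cH(X)$. Then $B\subseteq\cF(A)$ and
$A\subseteq Y\subseteq\cF(B)$. Reciprocity gives $X\subseteq\cF(B)=\cF(A)$,
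against our assumption on $X$. Hence $\Fs(Y)=\cH(Y)=\cH(X)=\Fs(X)$ by
Lemma~\ref{le:H}. So $\Fs$ is cumulative.

To see that $\Fs$ equals its transform, let $a\in\Fs(X)$. If $X$ is of the
first type by way of $A$, then $\Fs(Z)=\Fs(X)$ for all $Z$ between $A$ and
$\Fs(X)$. Otherwise, let $A$ witness $a\in\cH(X)$, and let
$A\subseteq Z\subseteq\cH(X)$. Since $\cR(Z)\subseteq\cR(X)$, the same $A$
witnesses $a\in\cH(Z)$, and $\cH(Z)\subseteq\Fs(Z)$.

The claim on strong cumulativity is Lemma~\ref{le:H}. If $\cF$ is monotonic,
each $A\subf X$ witnesses every element of $\cF(A)$ in $\cH(X)$. Since
$\CF(X)\subseteq\bigcup_{A\subf X}\cF(A)$, the last claim follows
from~(\ref{eq:between}).
\end{proof}

Being equal to one's transform is Freund's supracompactness~\cite{Fr}. It has a
useful consequence here: whenever $\Fs=\CF$, all the $\cC_i$ are equal, and the
hereditary and canonical extensions coincide.

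\subsection{A characterization by compactness}

The introduction of~\cite{FL} asks for a substitute for compactness that would
single out one extension. Kaluzhny and Lehmann~\cite[Theorem~7]{KL} gave one
for operations satisfying Deductivity in languages with implication, by pairing
compactness with co-compactness. We adapt their pair of conditions to strongly
cumulative operations in arbitrary languages.

\begin{definition}
A theory $Z$ is a $\cC$-{\em descendant} of $X$ iff there is a sequence
$X=Z_0,\ldots,Z_n=Z$ with $Z_{j+1}\subseteq\cC(Z_j)$. The operation $\cC$ is
\begin{enumerate}
\item {\em hereditarily compact} iff, whenever $a\in\cC(X)$, there is
$A\subf X$ such that $a\in\cC(Z)$ for every $\cC$-descendant $Z\supseteq A$ of
$X$;
\item {\em hereditarily co-compact} iff, whenever $a\notin\cC(X)$ and
$A\subf X$, there is a finitely generated $\cC$-descendant $B\supseteq A$ of
$X$ with $a\notin\cC(B)$.
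\end{enumerate}
\end{definition}

For a monotonic operation, the first property is ordinary compactness and the
second always holds, with $B=A$.

\begin{theorem}
In any language, a cumulative finitary operation $\cF$ has a hereditarily
compact extension iff it is strongly cumulative. In that case $\Fs$ is the
largest such extension, and the only one that is also hereditarily co-compact.
\end{theorem}
\begin{proof}
If $\cC$ extends $\cF$, all members of $\cR(X)$ are $\cC$-descendants of $X$.
So a hereditarily compact extension $\cC$ satisfies
$\cC\subseteq\cH\subseteq\CF$. Then $\cH$ extends $\cF$, and $\cF$ is strongly
cumulative by Lemma~\ref{le:H}.

Conversely, let $\cF$ be strongly cumulative, so that $\Fs=\cH$. If $Z$ is an
$\cH$-descendant of $X$, then $\cR(Z)\subseteq\cR(X)$ by Lemma~\ref{le:reach}.
So a witness for $a\in\cH(X)$ that is included in $Z$ witnesses $a\in\cH(Z)$,
and $\cH$ is hereditarily compact. It is the largest such extension by the
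first paragraph. It is hereditarily co-compact because the members of $\cR(X)$
are $\cH$-descendants of $X$.

Let $\cC$ be an extension with both properties. As $\cC\subseteq\cH$, a
finitely generated $\cC$-descendant $B$ of $X$ is an $\cH$-descendant, so
$B\in\cR(B)\subseteq\cR(X)$. If $A$ witnesses $a\in\cH(X)$, then
$a\in\cF(B)=\cC(B)$ for all such $B\supseteq A$. Hereditary co-compactness
gives $a\in\cC(X)$. Hence $\cC=\cH$.
\end{proof}

\section{Distributive operations}
\label{sec:dist}

For the three remaining families, under the appropriate connectives, the
additional tests made by $\cH$ remove nothing from $\CF$. The reason is the
next lemma, which iterates the idea of \cite[Lemma~6.4]{FL}.

\begin{lemma}
\label{le:pull}
Let $\cF$ be a cumulative finitary operation. Suppose that, whenever
$B\subf\cF(A)$, there is $D\subf A\cap B$ with $B\subseteq\cF(D)$. Then
$\Fs=\CF$.
\end{lemma}
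\begin{proof}
For such a $D$, cumulativity gives $\cF(B)=\cF(D)$. We first show that, for
every $B\in\cR(X)$, there is $D\subf X$ with $\cF(B)=\cF(D)$. This is trivial
for $B_0\subf X$. If $\cF(B_j)=\cF(A)$ with $A\subf X$, and
$B_{j+1}\subf\cF(B_j)$, apply the hypothesis to $A$ and $B_{j+1}$.

Now let $A$ witness $a\in\CF(X)$, and suppose $A\subseteq B\in\cR(X)$. Choose
$D\subf X$ with $\cF(B)=\cF(D)$. Then $A\subseteq\cF(D)$, so
$a\in\cF(D+A)=\cF(D)=\cF(B)$. Thus $\CF\subseteq\cH$, and
(\ref{eq:between}) completes the proof.
\end{proof}

\begin{theorem}
If $\cL$ has disjunction and $\cF$ is a distributive finitary operation, then
$\Fs=\CF$, and this operation is distributive.
\end{theorem}
\begin{proof}
The theory $A\cap B$ is finitely generated by Lemma~\ref{le:basic}. If
$B\subf\cF(A)$, then $B\subseteq\cF(A)\cap\cF(B)\subseteq\cF(A\cap B)$. So
Lemma~\ref{le:pull} applies. Under exactly the present hypotheses,
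\cite[Theorem~6.7]{FL} states that $\CF$ is distributive.
\end{proof}

\section{Deductive Operations}
\label{sec:ded}

\subsection{Languages with implication}

For a finitary operation $\cF$, put, as in~\cite{KL},
\[ \cS(X)=\bigcap_{B\subf X}\cF(B). \]
If $X\subseteq Y$, then $\cS(Y)\subseteq\cS(X)$. In the next theorem only the
identification with $\Fs$ is new. The assertions about $\CF$ are due to
Kaluzhny and Lehmann~\cite[Theorems~7 and~8, Corollary~3]{KL}.

\begin{theorem}
\label{the:ded}
If $\cL$ has implication and $\cF$ is a deductive finitary operation, then
$\Fs(X)=\CF(X)=X+\cS(X)$ for all $X$, and this operation is deductive.
\end{theorem}
\begin{proof}
We use item~\ref{b:imp} of Lemma~\ref{le:basic} throughout. Let $B\subf\cF(A)$
and $D=(A\to B)\to B$. Then $D\subf A\cap B$. By Deductivity,
$B\subseteq\cF(A)\subseteq A+\cF(D)$, so $A\to B\subseteq\cF(D)$. Hence
$B\subseteq(A\to B)+D\subseteq\cF(D)$, and Lemma~\ref{le:pull} gives $\Fs=\CF$.

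Clearly $X+\cS(X)\subseteq\CF(X)$. If $A$ witnesses $a\in\CF(X)$, then
$a\in\cF(A+B)\subseteq A+\cF(B)$ for all $B\subf X$. So $a\in A+\cS(X)$, and
the second equality holds. For $X\subseteq Y$, it yields
$\Fs(Y)=Y+\cS(Y)\subseteq Y+\Fs(X)$. Cumulativity is given by
Theorem~\ref{the:hered}.
\end{proof}

\subsection{Operations with no deductive extension}

Without implication, it may happen that no construction succeeds.

\begin{theorem}
\label{the:none}
\
\begin{enumerate}
\item There is a countable language with contradiction, conjunction and
disjunction, and a rational finitary operation on it that has no deductive
extension.
\item There is a countable language with contradiction, conjunction,
disjunction and intuitionistic negation, and a deductive finitary operation on
it that has no deductive extension.
\end{enumerate}
\end{theorem}
\begin{proof}
For item~1, take as formulas the finite subsets of $\mathbb Z$, and the
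cofinite subsets that contain all negative integers. They form a distributive
lattice under $\cap$ and $\cup$. Let $\Cn$ send a set of formulas to the filter
it generates. Then $\cap$ is a conjunction, $\cup$ is a disjunction, and the
empty subset of $\mathbb Z$, which we denote by {\bf false}, is a
contradiction. The finitely generated theories are the
$[a]=\{b\in\cL\mid a\subseteq b\}$, for $a\in\cL$.

Order the integers by
\[ 0\prec1\prec2\prec\cdots\quad\cdots\prec-3\prec-2\prec-1. \]
A formula $a\neq{\bf false}$ is finite or contains a natural number, so it has
a $\prec$-least element $m(a)$. Put $\cF([a])=[\{m(a)\}]$ and
$\cF([{\bf false}])=\cL$. Suppose $[a]\subseteq[b]$, i.e., $b\subseteq a$, and
that $[b]$ is consistent with $\cF([a])$. Then $m(a)\in b$, so $m(b)=m(a)$ and
$\cF([b])=\cF([a])=[b]+\cF([a])$. This is (R1). Condition (R2) holds because
only $\cL$ is mapped to $\cL$. So $\cF$ is rational.

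Suppose $\cC$ is a deductive extension of $\cF$. Let $X$ be the set of all
infinite formulas, which is a theory. We claim that, for each integer $n$, some
$c_n\in\cC(X)$ omits $n$. For $n\geq0$, take $c_n=\mathbb Z\setminus\{n\}$. For
$n<0$, let $a_n=\{n-1,n\}$. Then $X\subseteq[a_n]$, so Deductivity gives
\[ \{n-1\}\in\cF([a_n])\subseteq[a_n]+\cC(X). \]
Thus $a_n\cap c_n\subseteq\{n-1\}$ for some $c_n\in\cC(X)$, and the claim is
proved.

Since $c_{-1}$ omits a negative integer, it is finite. So $\cC(X)$ contains the
finite intersection $c_{-1}\cap\bigcap_{n\in c_{-1}}c_n$, which is {\bf false}.
Hence $X\subseteq[a_{-1}]\subseteq\cC(X)=\cL$, and cumulativity gives
$\cF([a_{-1}])=\cL$. But $\cF([a_{-1}])=[\{-2\}]\neq\cL$.

For item~2, add a new least element $\bot$ to the lattice of formulas, and
again take filters as theories. The new language $\cL^+$ has contradiction,
conjunction and disjunction. Its theories are the old ones and $\cL^+$ itself,
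and a set of formulas is now inconsistent iff it contains $\bot$. So
$\neg\bot=\mathbb Z$, and $\neg a=\bot$ for $a\neq\bot$, define an
intuitionistic negation. Extend $\cF$ by $\cF(\cL^+)=\cL^+$. It remains
deductive, because the new instances of cumulativity and Deductivity are
trivial.

A deductive extension $\cC$ would satisfy
$\cC(Y)\subseteq Y+\cF([\mathbb Z])$ for all $Y$, so it would map old theories
to old theories. Its restriction to them would contradict item~1.
\end{proof}

\subsection{Poole Systems}

One argument of~\cite{FL} for the canonical extension is that it recovers the
operation of a finite Poole system from its finitary part. The hereditary
extension passes the same test.

A finite Poole system consists of a finite set $\Delta$ and an arbitrary set
$K$ of formulas. Let $\Gamma(X)$ be the set of all $\delta\subseteq\Delta$ with
$\Cn(X\cup\delta\cup K)\neq\cL$. The system defines
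$\cP(X)=\bigcap_\delta\Cn(X\cup\delta)$, where $\delta$ ranges over the maximal
members of $\Gamma(X)$. Let $\cF$ be the finitary restriction of $\cP$. By
\cite[Theorems~7.8 and~7.9]{FL}, if $\cL$ has contradiction, then $\cP$ is
strongly cumulative and equal to $\CF$.

\begin{theorem}
If $\cL$ has contradiction and $\cP$, $\cF$ are as above, then $\Fs=\cP$.
\end{theorem}
\begin{proof}
If $B\subseteq\cP(Z)$, then $\Gamma(Z)\subseteq\Gamma(B)$. Indeed, each
$\delta\in\Gamma(Z)$ lies in a maximal $\delta'\in\Gamma(Z)$, and
$B\subseteq\Cn(Z\cup\delta')$. Hence $\Gamma(X)\subseteq\Gamma(B)$ for all
$B\in\cR(X)$.

Let $a\in\cP(X)$. Since $\Delta$ is finite, compactness and item~\ref{b:con} of
Lemma~\ref{le:basic} provide $A\subf X$ such that $\Gamma(A)=\Gamma(X)$ and
$a\in\Cn(A\cup\delta)$ for every maximal $\delta\in\Gamma(X)$. If
$A\subseteq B\in\cR(X)$, then
$\Gamma(X)\subseteq\Gamma(B)\subseteq\Gamma(A)=\Gamma(X)$, so $a\in\cF(B)$.
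Thus $\CF=\cP\subseteq\cH$, and~(\ref{eq:between}) applies.
\end{proof}

\section{Rational Inference Operations}
\label{sec:rat}

\subsection{Extending rational operations}

Theorem~8.2 of~\cite{FL}, first proved by Makinson for propositional calculus,
uses a disjunction to find a common weakening of two finite sets of
assumptions. The next lemma follows that plan, with one of the familiar
substitutes $(b\to a)\to a$ and $\neg(\neg a\wedge\neg b)$ in place of
$a\vee b$. Neither need be a disjunction in our languages, but either is close
enough.

\begin{lemma}
\label{le:key}
Assume $\cL$ has implication, or has conjunction and intuitionistic negation.
Let $\cF$ be a rational finitary operation.
\begin{enumerate}
\item If $B$ is consistent with $\cS(X)$, there is $D\subf X$ with
$\cF(D)\subseteq\cF(B)$.
\item If $X\subseteq Y$ and $Y$ is consistent with $\cS(X)$, then
$\cS(Y)=\cS(X)$.
\end{enumerate}
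\end{lemma}
\begin{proof}
For item~1, we first find $A\subf X$ such that $B$ is consistent with $\cF(A)$.
With implication, it exists because
$B+\cS(X)=\bigcap_{A\subf X}(B+\cF(A))$. With negation, if there were none, we
would have $\neg B\subseteq\cF(A)$ for all $A\subf X$, and so
$\neg B\subseteq\cS(X)$.

It is now enough to find $D\subf A\cap B$ such that $B$ is consistent with
$\cF(D)$, since Rational Monotonicity then gives $\cF(D)\subseteq\cF(B)$.

With implication, take $D=(B\to A)\to A$. If $B+\cF(D)=\cL$, then
$B\to A\subseteq\cF(D)$, so $D\subseteq A\subseteq(B\to A)+D\subseteq\cF(D)$.
Then $\cF(A)=\cF(D)$, against the choice of $A$.

With negation, take $D=\neg(\neg A+\neg B)$. We claim that
$B+\cF(D)=\cL$ would imply $\cF(D)\subseteq\cF(A)$, again against the choice of
$A$. If $A$ is consistent with $\cF(D)$, this is Rational Monotonicity. If not,
$\cF(D)$ includes $\neg A$, $\neg B$ and $D$, so it is $\cL$, and
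$\cF(A)=\cL$ by (R2).

For item~2, every $B\subf Y$ is consistent with $\cS(X)$. So item~1 gives
$\cS(X)\subseteq\cF(D)\subseteq\cF(B)$ for some $D\subf X$. Hence
$\cS(X)\subseteq\cS(Y)$. The reverse inclusion follows from $X\subseteq Y$.
\end{proof}

\begin{theorem}
\label{the:ratimp}
If $\cL$ has implication and $\cF$ is a rational finitary operation, then its
hereditary and canonical extensions are both equal to $\CF$ and are rational.
\end{theorem}
\begin{proof}
By Theorems~\ref{the:hered} and~\ref{the:ded}, only Rational Monotonicity
remains to be proved. Let $X\subseteq Y$, with $Y$ consistent with
$\CF(X)=X+\cS(X)$. Lemma~\ref{le:key} gives $\cS(Y)=\cS(X)$, so
$\CF(X)\subseteq Y+\cS(Y)=\CF(Y)$.
\end{proof}

By Theorem~\ref{the:none}, intuitionistic negation cannot replace implication
for deductive operations. For rational operations it can. We use a separate
construction, which is not claimed to equal $\Fs$.

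\begin{theorem}
\label{the:ratneg}
If $\cL$ has conjunction and intuitionistic negation, every rational finitary
operation $\cF$ has a rational extension.
\end{theorem}
\begin{proof}
Call $A$ an {\em anchor} of $X$ iff $A\subf X$ and $X$ is consistent with
$\cF(A)$. Put
\[
\cC(X)=\begin{cases}
X+\cF(A)&\text{if $A$ is an anchor of $X$},\\
X+\cS(X)&\text{if $X$ has no anchor}.
\end{cases}
\]
If $A$ and $B$ are both anchors of $X$, (R1) gives
$B+\cF(A)=\cF(A+B)=A+\cF(B)$. Joining with $X$ shows that $\cC$ is well
defined. Next we show:
\begin{equation}
\label{eq:bad}
\text{if $\cF(A)=\cL$ and $A\subseteq Y$, then $\cC(Y)=\cL$.}
\end{equation}
For every $B$, (R2) and Deductivity give $\cL=\cF(A+B)\subseteq A+\cF(B)$. So
$Y$ has no anchor and $\neg A\subseteq\cS(Y)$. Thus
$\cC(Y)\supseteq A+\neg A=\cL$.

The operation $\cC$ extends $\cF$: if $\cF(A)\neq\cL$, then $A$ is its own
anchor, and otherwise~(\ref{eq:bad}) applies. We check the conditions of
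Lemma~\ref{le:rat}. Let $X\subseteq Y$.

For (R2), suppose $\cC(X)=\cL$. Then $X$ has no anchor and $X+\cS(X)=\cL$.
Since $\cL$ is finitely generated, $A+\cS(X)=\cL$ for some $A\subf X$. But
$A+\cS(X)\subseteq\cF(A)$, so $\cC(Y)=\cL$ by~(\ref{eq:bad}).

For (R1), suppose $Y$ is consistent with $\cC(X)$. An anchor $A$ of $X$ is then
an anchor of $Y$, and $\cC(Y)=Y+\cF(A)=Y+\cC(X)$. Assume $X$ has no anchor, so
that $Y$ is consistent with $\cS(X)$. If $Y$ had an anchor $B$, item~1 of
Lemma~\ref{le:key} would give $D\subf X$ with $\cF(D)\subseteq\cF(B)$, and $D$
would be an anchor of $X$. So $Y$ has none, and item~2 gives
$\cC(Y)=Y+\cS(Y)=Y+\cS(X)=Y+\cC(X)$.
\end{proof}

\subsection{The connectives that guarantee an extension}

Let $\Sigma$ be a subset of the six connectives of Appendix~\ref{app}. Say that
$\Sigma$ {\em guarantees} deductive extensions iff, in every language that has
the connectives of $\Sigma$, every deductive finitary operation has a deductive
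extension. The same term is used for rational extensions of rational
operations.

\begin{theorem}
\label{the:class}
Suppose $\Sigma$ contains conjunction.
\begin{enumerate}
\item $\Sigma$ guarantees deductive extensions iff it contains implication or
classical negation.
\item $\Sigma$ guarantees rational extensions iff it contains implication,
classical negation or intuitionistic negation.
\end{enumerate}
\end{theorem}
\begin{proof}
Conjunction and classical negation yield implication, by
Lemma~\ref{le:basic}. So the conditions are sufficient by
Theorems~\ref{the:ded}, \ref{the:ratimp} and~\ref{the:ratneg}. If the condition
of item~1 fails, the second language of Theorem~\ref{the:none} has all the
connectives of $\Sigma$. If that of item~2 fails, the first language has them,
and an operation with no deductive extension has no rational one.
\end{proof}

\section{Conclusions and Further Work}

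The canonical extension needs no connective to be cumulative: modularity of the
lattice of theories is enough, and no weaker identity is. It may lose strong
cumulativity even in classical logic, whereas the hereditary extension keeps it
in every language. For deductive and rational operations the situation is
different, since without suitable connectives an extension of the same kind may
fail to exist.

Two questions are left open. We have characterized $\Fs$ by intrinsic
properties only when $\cF$ is strongly cumulative. Also,
Theorem~\ref{the:class} assumes conjunction. Implication suffices without it,
but we do not know whether classical negation alone guarantees deductive or
rational extensions.

\appendix
\section{Properties of the language $\cL$}
\label{app}

We use the six connectives of \cite[Appendix~A]{FL}. The language {\em has} one
of them iff, for all formulas $a,b$, there is a formula that satisfies the
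corresponding condition for every theory $X$.
\[
\begin{array}{ll}
\text{contradiction}&\Cn({\bf false})=\cL\\
\text{conjunction}&\Cn(X,a\wedge b)=\Cn(X,a,b)\\
\text{disjunction}&\Cn(X,a\vee b)=\Cn(X,a)\cap\Cn(X,b)\\
\text{implication}&a\to b\in X\text{ iff }b\in\Cn(X,a)\\
\text{intuitionistic negation}&\neg a\in X\text{ iff }\Cn(X,a)=\cL\\
\text{classical negation}&a\in X\text{ iff }\Cn(X,\neg a)=\cL
\end{array}
\]

\begin{lemma}
\label{le:basic}
\
\begin{enumerate}
\item \label{b:con} With contradiction, every inconsistent set has a finite
inconsistent subset.
\item With disjunction, $A\cap B$ is finitely generated. With disjunction or
with implication, $\cL$ is admissible.
\item \label{b:imp} With implication, there is a finitely generated theory
$A\to B$ such that $A\to B\subseteq X$ iff $B\subseteq A+X$. For any family of
theories, $A+\bigcap_iY_i=\bigcap_i(A+Y_i)$. The theory $D=(A\to B)\to B$
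satisfies $D\subseteq A\cap B$ and $B\subseteq(A\to B)+D$.
\item With conjunction and intuitionistic negation, there is a finitely
generated theory $\neg A$ such that $\neg A\subseteq X$ iff $A+X=\cL$. The
theory $\cL=A+\neg A$ is finitely generated, and
$\neg(\neg A+\neg B)\subseteq A\cap B$.
\item With conjunction and classical negation, $\cL$ has implication.
\end{enumerate}
\end{lemma}
\begin{proof}
Items~1 and~2 and the first two sentences of item~3 are in
\cite[Lemma~A.1]{FL}. For the third sentence, $D\subseteq X$ iff
$B\subseteq(A\to B)+X$. The right-hand condition holds for $X=A$ and $X=B$, and
the left-hand one holds for $X=D$.

In item~4, $A$ is generated by one formula $a$. For $\Cn(\emptyset)$, use any
$\neg(b\wedge\neg b)$. Put $\neg A=\Cn(\neg a)$. The last inclusion holds
because each of $A$ and $B$ is inconsistent with $\neg A+\neg B$.

In item~5, $\cL$ also has an intuitionistic negation, say $\sim$, by
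\cite[Lemma~A.1]{FL}. Now $b\in\Cn(X,a)$ iff $\Cn(X,a\wedge\neg b)=\cL$, iff
${\sim}(a\wedge\neg b)\in X$.
\end{proof}

\end{document}
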